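\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\def\ex{\mbox{\rm E\,}}
\def\var{\mbox{\rm Var\,}}
\def\I{\mbox{\bf 1}}

\begin{document}

\title{A Short Consistency Proof for Smoothed Estimators\\
of the Structural Distribution Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Van Es, Klaassen and Mnatsakanov showed that the structural distribution
function of a multinomial law with many cells is estimated consistently
after grouping or kernel smoothing of the counts. We obtain both theorems,
under the original hypotheses, from one application of Chebyshev's
inequality at a fixed point of the unit interval, followed by dominated
convergence. The proof needs no Poissonization, no coupling and no
intermediate distribution functions.
\end{abstract}

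\section{Structural distribution functions}\label{intro}

Suppose that $n$ independent draws are made from $M=M_n$ cells with
probabilities $p_{M1},\dots,p_{MM}$, and let $X_i$ count the draws that
fall in cell $i$. The {\em structural distribution function}
\[
F_M(x)=\frac1M\sum_{i=1}^M \I_{[Mp_{Mi}\le x]}
\]
records the sizes of the cell probabilities and forgets their labels.
We want to estimate its weak limit $F$ as $n\to\infty$. An estimator
$\hat F_M$ is {\em weakly consistent} if $\hat F_M(x)\to F(x)$ in
probability at each continuity point $x$ of $F$.

Substituting $X_i/n$ for $p_{Mi}$ fails when $M$ is of the order of $n$;
see Khmaladze (1988). For $n/M$ tending to a constant, Klaassen and
Mnatsakanov (2000) restored consistency by grouping neighboring cells.
Van Es and Kolios (2002) treated groups of equal size by Poissonization,
characteristic functions and Bernstein's inequality. For a later estimator,
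which uses auxiliary information, see Radavi\v{c}ius (2020).

Our subject is the pair of main theorems of Van Es, Klaassen and
Mnatsakanov (2003), henceforth EKM. Their Theorem 5.1 concerns arbitrary
groups and their Theorem 5.2 concerns kernel smoothing (we use the numbering
of the arXiv version). We know of no other proofs in this generality.
For the kernel estimator EKM couple the counts to independent Poisson
variables, introduce two intermediate distribution functions, bound two
$L_1$ distances, and prove a proposition that carries weak convergence
across such bounds. They then control the bias by truncation and an
iterated limit.

Two observations replace these steps. A smoothed count is already a sum of
independent terms, if one sums over the draws instead of the cells. And
if we average over the unit interval at a fixed level $x$, instead of
integrating over $x$, we get weak consistency directly.

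Section \ref{smoothing} writes the two estimators in a common form.
Section \ref{technique} contains the one probabilistic argument that we
need, and Section \ref{consistency} deduces the theorems from it.
Section \ref{discussion}, on which the proofs do not depend, comments on the
hypotheses and on rates.

\section{The smoothed estimators}\label{smoothing}

Identify cell $i$ with the interval $C_i=((i-1)/M,\,i/M]$. The {\em parent
density} $g_M$ equals $Mp_{Mi}$ on $C_i$ and is zero outside $(0,1]$.
The hypothesis of EKM on the cell probabilities is
\begin{equation}\label{parent}
\sup_{0<u\le1}|g_M(u)-g(u)|\to0
\quad\mbox{for a continuous density $g$ on $[0,1]$.}
\end{equation}
The limit $F$ is then the distribution function of $g(U)$, with $U$ uniform
on $(0,1)$. We use (\ref{parent}) only through its immediate consequences
\begin{equation}\label{local}
c:=\sup_n\|g_M\|_\infty<\infty,\qquad
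g_M(u_n)\to g(u)\ \mbox{ whenever } u_n\to u\in(0,1).
\end{equation}

As EKM point out, each of their estimators comes from an estimator of $g$.
Both have the form
\begin{equation}\label{linear}
\hat F_M(x)=\int_0^1\I_{[\hat g_M(u)\le x]}\,du,\qquad
\hat g_M(u)=\frac1n\sum_{i=1}^M a_i(u)X_i,
\end{equation}
where the weights $a_i$ are nonrandom, nonnegative step functions that
depend on $n$.

\subsection{Grouping}

Integers $0=k_0<k_1<\dots<k_m=M$, which like $m$ may vary with $n$, divide
$(0,1]$ into the blocks $(k_{j-1}/M,\,k_j/M]$. Write $B(u)$ for the block
containing $u$ and $h(u)$ for its length. The weights
$a_i(u)=\I_{[C_i\subset B(u)]}/h(u)$ turn (\ref{linear}) into
\begin{equation}\label{groupest}
\hat F_M(x)=\sum_{j=1}^m\frac{k_j-k_{j-1}}{M}\,
\I_{[\frac{M}{n(k_j-k_{j-1})}\sum_{i=k_{j-1}+1}^{k_j}X_i\le x]}.
\end{equation}

\subsection{Kernel smoothing}

Take a fixed probability density $w$ on $\mathbb R$ and a real bandwidth
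$k>0$ depending on $n$. The weights
$a_i(u)=\frac Mk\,w\big(\frac{\lceil Mu\rceil-i}{k}\big)$ turn
(\ref{linear}) into
\begin{equation}\label{kernest}
\hat F_M(x)=\frac1M\sum_{j=1}^M
\I_{[\frac{M}{nk}\sum_{i=1}^M w(\frac{j-i}{k})X_i\le x]}.
\end{equation}

\section{The basic technique}\label{technique}

We need to follow just two nonrandom quantities, the mean of $\hat g_M(u)$
and the largest contribution that a single draw can make to $\hat g_M(u)$:
\[
\mu_n(u)=\sum_{i=1}^M a_i(u)p_{Mi},\qquad
b_n(u)=\frac1n\max_{1\le i\le M}a_i(u).
\]

\begin{prop}\label{prop}
Let $g$ be any density on $[0,1]$ and $F$ the distribution function of
$g(U)$. If $\mu_n(U)\to g(U)$ and $b_n(U)\to0$ in probability, then the
estimator (\ref{linear}) satisfies $\ex|\hat F_M(x)-F(x)|\to0$ at each
continuity point $x$ of $F$. In particular, it is weakly consistent.
\end{prop}

\noindent{\bf Proof}
Fix $u$, and give a draw the score $a_i(u)$ if it falls in cell $i$. Then
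$\hat g_M(u)$ is the average of $n$ independent, identically distributed
scores, so
\[
\var\hat g_M(u)\le\frac1n\sum_{i=1}^M a_i(u)^2p_{Mi}\le b_n(u)\mu_n(u).
\]
Hence the mean squared error $r_n(u)=\ex(\hat g_M(u)-g(u))^2$ satisfies
\begin{equation}\label{mse}
r_n\le b_n\mu_n+(\mu_n-g)^2,
\end{equation}
and $r_n(U)\to0$ in probability.

Since $F$ is continuous at $x$, we have $g(u)\ne x$ for almost all $u$.
The indicators of $\hat g_M(u)\le x$ and of $g(u)\le x$ can differ only if
$|\hat g_M(u)-g(u)|\ge|g(u)-x|$. Fubini's theorem and Chebyshev's inequality
therefore give
\begin{equation}\label{key}
\ex|\hat F_M(x)-F(x)|\le
\int_0^1\min\Big\{1,\frac{r_n(u)}{(g(u)-x)^2}\Big\}\,du .
\end{equation}
The integrand is at most one and tends to zero in measure, so the integral
tends to zero. \hfill$\Box$

\bigskip

The ingredients are classical. The treatment of mean and variance is that
of ordinary density estimation, as in Parzen (1962). Passing from pointwise
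consistency of a density estimator to integrals by Fubini's theorem and
dominated convergence is an idea associated with Glick (1974). Comparing
the error at $u$ with the distance from $g(u)$ to the level is standard
for plug-in estimators of level sets; see Rigollet and Vert (2009).
Our contribution is to notice that these suffice for the theorems of EKM.

\section{Consistency}\label{consistency}

\subsection{Grouping}

\begin{thm}[EKM, Theorem 5.1]\label{thm:group}
Assume (\ref{parent}), $m/n\to0$ and $\max_j(k_j-k_{j-1})/M\to0$.
Then the estimator (\ref{groupest}) is weakly consistent.
\end{thm}

\noindent{\bf Proof}
The function $b_n=1/(nh)$ has integral $1/n$ over each block, so
$\ex b_n(U)=m/n\to0$. For $u\in(0,1)$ the mean $\mu_n(u)$ is the average of
$g_M$ over $B(u)$, so it lies between two values that $g_M$ takes on $B(u)$.
This block shrinks to $u$, and (\ref{local}) gives $\mu_n(u)\to g(u)$.
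Now apply Proposition \ref{prop}. \hfill$\Box$

\subsection{Kernel smoothing}

\begin{thm}[EKM, Theorem 5.2]\label{thm:kern}
Assume (\ref{parent}), $k\to\infty$, $k/M\to0$ and $M/(nk)\to0$. Let the
density $w$ be Riemann integrable on every bounded interval, and suppose
that its support is bounded or that both its tails are eventually monotone.
Then the estimator (\ref{kernest}) is weakly consistent.
\end{thm}

\noindent{\bf Proof}
Since $w$ is a density, either tail condition provides a $T>0$ such that
$w$ is nondecreasing on $(-\infty,-T]$ and nonincreasing on $[T,\infty)$.
Riemann integrability makes $w$ continuous almost everywhere and bounded on
$[-T,T]$, hence bounded on $\mathbb R$. Thus
$b_n\le\|w\|_\infty M/(nk)\to0$.

Fix $u\in(0,1)$ and put $t_k=\lceil kt\rceil/k$ for real $t$. Substituting
$\ell=\lceil Mu\rceil-i$, so that $u-\ell/M\in C_i$, we find
\[
\mu_n(u)=\sum_{\ell\in\mathbb Z}\frac1k\,w\Big(\frac\ell k\Big)\,
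g_M\Big(u-\frac\ell M\Big)
=\int_{-\infty}^\infty w(t_k)\,g_M\Big(u-\frac kM\,t_k\Big)\,dt .
\]
Because $t_k\to t$ and $k/M\to0$, the integrand tends to $w(t)g(u)$ for
almost all $t$, by (\ref{local}). Its second factor is at most $c$.
Once $k\ge1$ we have $t\le t_k\le t+1$, so its first factor has the
integrable bound
\begin{equation}\label{envelope}
w(t_k)\le \|w\|_\infty\I_{[|t|\le T+1]}+w(t)+w(t+1),
\end{equation}
where the last two terms cover the right and the left tail respectively.
Dominated convergence gives $\mu_n(u)\to g(u)\int w=g(u)$.
Now apply Proposition \ref{prop}. \hfill$\Box$

\section{Discussion}\label{discussion}

EKM also list local Riemann integrability of $w^2$ among their hypotheses.
We have omitted it because it follows from that of $w$. Riemann
integrability has its usual meaning here, which includes boundedness.
Nothing is lost by this reading, since Theorem \ref{thm:kern} is false for
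improper integrals. To see this, let $w=\I_{[0,1]}$, except that
$w(1/j)=j^2$ for positive integers $j$. Both $w$ and $w^2$ are improperly
integrable. Take $M=n$, $p_{Mi}=1/n$ and $k=\lceil\sqrt n\,\rceil$. Then
$\hat g_M\ge kX_{j-1}$ on $C_j$ for $j\ge2$, so for $k>2$ we get
$\ex\hat F_M(2)\le 1/n+(1-1/n)^n\to e^{-1}$, whereas $F=1$ near $2$.

Condition (\ref{parent}), on the other hand, can be weakened in both
theorems to $\|g_M-g\|_1\to0$, with $g$ an arbitrary density on $[0,1]$.
The bounds on $b_n$ are unaffected. For the mean, write $\mu_n=A_ng_M$,
where $A_nf=\sum_i a_i\int_{C_i}f$. The norm of $A_n$ on $L_1(0,1)$ is at
most $\max_i\int_0^1a_i$. This equals one for grouping and is at most
$\int w(t_k)\,dt$ for the kernel, so by (\ref{envelope}) the norms have a
finite bound $K$. If $f$ is a continuous density on $[0,1]$, then the
probabilities $\int_{C_i}f$ satisfy (\ref{parent}) with limit $f$, because
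the hypotheses of either theorem force $M\to\infty$. The proofs in Section
\ref{consistency} then show that $A_nf\to f$ pointwise and boundedly on
$(0,1)$, hence in $L_1$. It follows that
\[
\limsup_{n\to\infty}\|\mu_n-g\|_1\le(K+1)\|f-g\|_1 .
\]
The right side can be made as small as we please, and Proposition
\ref{prop} applies.

Finally, (\ref{key}) holds for every $n$ and so bears on the question of
rates raised by EKM. Suppose that $p_{Mi}=\int_{C_i}g$, that $g$ has
Lipschitz constant $L$, and that $F$ has a density bounded by $D$. For $m$
groups of equal size, (\ref{mse}) gives
$r_n\le\rho^2:=\|g\|_\infty m/n+L^2/m^2$. Hence, for all $x$,
\[
\ex|\hat F_M(x)-F(x)|\le
D\int_{-\infty}^\infty\min\{1,\rho^2/s^2\}\,ds=4D\rho .
\]
This is $O(n^{-1/3})$ if $m$ is of order $n^{1/3}$. For comparison, the mean
squared error bound of Van Es and Kolios (2002), obtained under related
conditions, gives $O(n^{-1/5})$ for the same quantity. We make no claim
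that $n^{-1/3}$ is optimal.

\bigskip

\noindent{\bf\Large References}

\begin{description}

\item
Van Es, B., Klaassen, C.A.J. and R.M. Mnatsakanov (2003), Estimating the
structural distribution function of cell probabilities,
{\em Austrian J. Statist.}, 32, 85--98; arXiv:math/0210425.

\item
Van Es, B. and S. Kolios (2002), Estimating a structural distribution
function by grouping, arXiv:math/0203080.

\item
Glick, N. (1974), Consistency conditions for probability estimators and
integrals of density estimators, {\em Utilitas Math.}, 6, 61--74.

\item
Khmaladze, E.V. (1988), The statistical analysis of a large number of rare
events, Report MS-R8804, CWI, Amsterdam.

\item
Klaassen, C.A.J. and R.M. Mnatsakanov (2000), Consistent estimation of the
structural distribution function, {\em Scand. J. Statist.}, 27, 733--746.

\item
Parzen, E. (1962), On estimation of a probability density function and
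mode, {\em Ann. Math. Statist.}, 33, 1065--1076.

\item
Radavi\v{c}ius, M. (2020), A consistent estimator of structural
distribution, {\em Austrian J. Statist.}, 49(4), 99--105.

\item
Rigollet, P. and R. Vert (2009), Optimal rates for plug-in estimators of
density level sets, {\em Bernoulli}, 15, 1154--1178.

\end{description}

\end{document}
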